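# Approximate Range Counting Under Differential Privacy When the Query Chooses the Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Yi showed that range counts on the grid $[u]^d$ can be released privately with polylogarithmic error, if points within $\alpha$ times the diameter of the range from its boundary may be miscounted. Their distances are Euclidean, so this margin can be far wider than a thin range. We determine how far the result extends when each query names the norm in which the margin is measured. We take $d\ge2$ and $0<\alpha<1/2$ constant, $\varepsilon\le1$, $\delta\le\varepsilon/100$, and datasets of any size. The *thinness* of a norm is the volume ratio between the smallest Euclidean ball containing its unit ball and the unit ball itself.

We first prove a lower bound for every family of norms of thinness at most a small constant times $u$. It shows that, for constant $\varepsilon$, polylogarithmic error is possible only when the family has polylogarithmically many members up to scaling and constant distortion. We then show that for the family of all norms of thinness at most $\nu$, the optimal error under $(\varepsilon,\delta)$-differential privacy with $\delta>0$ is $\varepsilon^{-1}\min\{\nu,u^{2d/(d+1)}\}^{(d-1)/4}$, up to factors polylogarithmic in $u/(\varepsilon\delta)$.

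## 1 Introduction

In differentially private (DP) range counting, a multiset $P$ of points from $\mathcal U=[u]^d$ is replaced by a private synopsis, from which one estimates $|P\cap Q|$ for ranges $Q$. For most shapes the error must be polynomial. Huang and Yi [12] avoid this by using the approximate ranges of Arya and Mount [3]. If $Q$ is bounded with diameter $w>0$, let $Q^+$ be the set of points within distance $\alpha w$ of $Q$, and $Q^-$ the set of points at distance at least $\alpha w$ from its complement. An answer $a$ has *error* at most $\tau$ if
$$|P\cap Q^-|-\tau\ \le\ a\ \le\ |P\cap Q^+|+\tau .$$

This guarantee depends on a norm that is fixed before the release, which is a real restriction. The neighborhood of a moving person is a thin slanted tube in space-time, and its Euclidean $Q^+$ is much larger than the tube. The same happens to a ball in a Mahalanobis metric that an analyst learns after the release. In both cases the margin should follow the shape of the range.

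We therefore let a query be a pair $(Q,K)$, where $K$ is the unit ball of a norm from a family $\mathcal N$, and we measure $w$, $Q^-$ and $Q^+$ in that norm. Let $\mathrm{err}(\mathcal N)$ be the infimum of all $\tau$ such that some $(\varepsilon,\delta)$-DP synopsis, on every $P$, answers all such queries within error $\tau$ with probability at least $2/3$.

### 1.1 Previous work

For a single norm, Huang and Yi [12] obtain error $O(\varepsilon^{-1}\log u)$ per query under pure DP, and prove a lower bound of the same order on the maximum error. Andoni et al. [2] study the problem in high dimensions, also with a fixed norm.

For exact ranges, Muthukrishnan and Nikolov [15] derive lower bounds from discrepancy through the reconstruction attack of Dinur and Nissim [5]. Lines on $n$ points in the plane can have discrepancy $\Omega(n^{1/6})$ [4]. Adibelli and Tomon [1] recently studied hyperplanes in higher dimensions, with analytic lower bounds on grid-like configurations. Arithmetic progressions in grids are treated in [7, 14].

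A hyperplane acts on a finite set like a very thin ellipsoid. These results therefore already imply that some polynomial error is needed when all norms are allowed. We claim no novelty for that fact, or for the dependence on the number of points in Theorem 5.2. However, such constructions choose their own directions, so they do not apply to a prescribed family of norms. They also give no algorithm for ranges of positive width.

### 1.2 Our results

Throughout, $d\ge2$ and $0<\alpha<1/2$ are constants, $u\geq 2$, $\varepsilon\le1$ and $0\le\delta\le\varepsilon/100$. The notation $\tilde O$ hides factors polylogarithmic in $u$, $1/\varepsilon$, the inverse failure probability $1/\beta$, and $1/\delta$ when $\delta>0$.

The *thinness* $\nu(K)$ is the volume of the smallest Euclidean ball containing $K$, divided by the volume of $K$. For a family $\mathcal N$, scale every unit ball to volume 1. The *spread* $M(\mathcal N)$ is the volume of the union of their interiors.

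**(1) Every family.** Suppose $\mathcal N$ has spread $M$ and thinness at most $\nu\le u/C$, for a suitable constant $C$. Then
$$\Omega\!\left(\varepsilon^{-1}(M/\log 2\nu)^{1/(2d)}\right)\ \le\ \mathrm{err}(\mathcal N)\ \le\ \tilde O\!\left(\varepsilon^{-1}M^{(d-1)/2}\right),$$
where the upper exponent becomes $d-1$ if $\delta=0$ (Theorems 5.1 and 3.1). In the plane, neither displayed exponent can be improved for $\delta>0$. Within this range of thinness, the polylogarithmic guarantee of [12] thus extends only to families that can be handled by building polylogarithmically many separate structures (Corollary 5.1).

**(2) The optimal exponent.** Let $\mathcal N_\nu$ consist of all norms of thinness at most $\nu$, where $1\le\nu\le\infty$. For $\delta>0$,
$$\mathrm{err}(\mathcal N_\nu)=\tilde\Theta\!\left(\varepsilon^{-1}\min\{\nu,\ u^{2d/(d+1)}\}^{(d-1)/4}\right)$$
(Theorems 3.3 and 5.2). A synopsis that serves every norm therefore has optimal error $\tilde\Theta(u^{1/3}/\varepsilon)$ in the plane and $\tilde\Theta(u^{3/4}/\varepsilon)$ in three dimensions.

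The lower bounds use only balls of the query norm, while the upper bounds allow arbitrary ranges. Separate structures give only $\nu^{(d-1)/2}$ in (2), and the matching algorithm takes the square root of this. It rests on a Fourier estimate in the spirit of the high-low method [11]: few data points can lie in many thin ranges whose margins are nearly empty.

We do not optimize space or time. The optimal exponent under pure DP, and the optimal error as a function of $|P|$ alone, remain open.

## 2 Preliminaries

### 2.1 Differential privacy

Two datasets are neighbors if one is obtained from the other by adding a point. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(P)\in E]\le e^\varepsilon\Pr[\mathcal M(P')\in E]+\delta$ for all neighbors $P,P'$ and all events $E$. We identify a dataset with its histogram $h$ and write $h(F)=\sum_{y\in F}h(y)$.

**Theorem 2.1 (Standard tools [6]).**

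1. *Privacy parameters add under adaptive composition.*
2. *On datasets that differ in $k$ points, the DP inequality holds with parameters $(k\varepsilon,ke^{k\varepsilon}\delta)$.*
3. *Suppose each point of the domain lies in at most $k$ sets of a list. Their counts can be released under $(\varepsilon,0)$-DP with independent Laplace noise of scale $k/\varepsilon$. For $\delta>0$, they can be released under $(\varepsilon,\delta)$-DP with independent Gaussian noise of standard deviation $O(\sqrt{k\log(1/\delta)}/\varepsilon)$.*

**Theorem 2.2 (Relative error, Ghazi et al. [8]).** *Let $\mathcal F$ be a family of subsets of a finite set $X$, and let $\delta>0$ and $0<\eta<1/2$. There is an $(\varepsilon,\delta)$-DP mechanism that, given a dataset $h$ of at most $n$ points of $X$, outputs $\hat h\ge0$ such that, with probability at least $1-\beta$,*
$$|\hat h(F)-h(F)|\le\eta\,h(F)+\sigma/\eta\qquad\text{for all }F\in\mathcal F,$$
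*where $\sigma=\varepsilon^{-1}\,\mathrm{polylog}\big(n|X||\mathcal F|/(\eta\varepsilon\delta\beta)\big)$.*

The statement in [8] is for exactly $n$ points, with neighbors defined by replacement. Padding with a dummy element gives the form above.

### 2.2 Convex bodies

A *body* is a compact convex set with nonempty interior that is symmetric about the origin. We write $|x|$ for Euclidean length and $B(r)$ for the Euclidean ball of radius $r$ about the origin. Bodies $K,K'$ are *equivalent* if $K\subseteq CK'$ and $K'\subseteq CK$ for a constant $C$. A *box* has orthogonal sides and any orientation. We use the following facts; see [10] for background.

- **(F1)** Every body is equivalent to an ellipsoid, and hence to a box. This is John's theorem.
- **(F2)** If a $k$-dimensional body $L$ contains $k$ independent vectors of a rank-$k$ lattice $\Lambda$, then $|L\cap\Lambda|=O(\mathrm{vol}(L)/\det\Lambda)$. This follows by triangulating the convex hull of $L\cap\Lambda$ using all its lattice points.
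- **(F3)** A body of volume 1 and thinness at most $\nu$ satisfies $B(r_0)\subseteq K\subseteq B(R)$, where $R=\Theta(\nu^{1/d})$ and $R/r_0=O(\nu)$. Indeed, a body in $B(R)$ with inradius $r$ lies in a slab of width $2r$, so its volume is $O(rR^{d-1})$.

Proofs that do not follow their statements are in the appendices.

**Lemma 2.1.** *A family of bodies of volume 1 in $\mathbb R^k$ with spread $M$ has $O(M^{k-1})$ members, called representatives, such that every member is equivalent to one of them. The constants depend only on $k$.*

## 3 Approximate range counting

### 3.1 Query procedure

A partition of $\mathcal U$ *fits* a query if $Q\cap\mathcal U$ meets $O(1)$ of its cells and these cells lie in $Q^+$. The total count of these cells is then an answer with error zero. By Theorem 2.1, any $N\le u^{O(1)}$ fixed partitions can be released so that every query fitted by one of them has error $\tilde O(\sqrt N/\varepsilon)$, or $\tilde O(N/\varepsilon)$ if $\delta=0$.

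**Theorem 3.1.** *If $\mathcal N$ has thinness at most $u^{O(1)}$ and spread $M$, then $\mathrm{err}(\mathcal N)=\tilde O(M^{(d-1)/2}/\varepsilon)$ for $\delta>0$, and $\mathrm{err}(\mathcal N)=\tilde O(M^{d-1}/\varepsilon)$ for $\delta=0$.*

*Proof.* Scale the unit balls to volume 1. For each representative, take an equivalent box $T$ and the tilings by translates of $2^jT$, for $|j|=O(\log u)$. Add the partition into singletons and the partition with one cell.

Let $R,r_0$ be as in (F3). The singletons fit if $w<1/R$, and the one-cell partition fits if $w>\sqrt d\,u/(\alpha r_0)$. Otherwise, take the box of the representative of $K$ and the largest $j$ with $2^{j+1}T\subseteq\alpha wK$. The tiling by $2^jT$ fits. ∎

For the sharper bounds, associate with a query the body $L=wK\cap B(\sqrt d\,u)$. It satisfies
$$p-p'\in L\quad\text{for all }p,p'\in Q\cap\mathcal U,\qquad Q+\alpha L\subseteq Q^+,\qquad \nu(L)\le\nu(K).\tag{1}$$
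For the last claim, if $wK$ has circumradius $R>\sqrt d\,u$, then $L\supseteq(\sqrt d\,u/R)\,wK$; otherwise $L=wK$.

A centered box $T$ *matches* $L$ if $6dT\subseteq\alpha L$ and $L\subseteq CT$, for a sufficiently large constant $C$. Every tiling by translates of a matching box fits the query.

### 3.2 Norms of bounded thinness

**Theorem 3.2.** *Let $\delta>0$ and $1\le\nu\le u^{O(1)}$. There is an $(\varepsilon,\delta)$-DP synopsis that, with probability at least $1-\beta$, answers all queries with $\nu(L)\le\nu$ within error $\tilde O(\nu^{(d-1)/4}/\varepsilon)$.*

We first describe the synopsis.

**Types.** If $L$ has circumradius less than 1, the singletons fit, and we release their noisy counts. Otherwise $L$ is matched by a box of thinness $O(\nu)$ whose sides $r_1\ge\dots\ge r_d$ are powers of two between $\Omega(1/\nu)$ and $O(u)$. Call $(r_1,\dots,r_d)$ the *type* of the query. There are $O(\log^d u)$ types. We share $\varepsilon,\delta,\beta$ equally among the types and the singletons, and from now on fix one type.

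Lemma 2.1, applied to all rotations of the box, gives $N=O(\nu^{d-1})$ representatives. They remain representatives if they are all rotated by the same rotation. We choose each query's box smaller by a constant factor, so that its representative also matches $L$. Put $D=\sqrt N$.

**Sites.** Let $s=\max\{1,r_d\}$, and let $\pi$ map each point of $\mathcal U$ to a nearest point of $s\mathbb Z^d$. The elements of $X=\pi(\mathcal U)$ are the *sites*, and $h$ is the histogram of $\pi(P)$. Every box $T$ of our type satisfies $\pi(p)-p\in\sqrt d\,T$. For a query, put
$$X^-=\pi(Q\cap\mathcal U),\qquad X^+=\{y\in X:\pi^{-1}(y)\subseteq Q^+\}.$$
Any number in $[h(X^-),h(X^+)]$ is an answer with error zero.

Index the cells of a tiling by $\mathbb Z^d$, so that $e_d$ is one step along the shortest side. For a matching tiling, let $Z$ be the set of cells meeting $X^-$, and let
$$Y=Z+\{0,e_d,\dots,de_d\}.$$
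By (1), $Y$ has $\ell_\infty$-diameter at most a constant integer $b\ge d$. If $\pi(p')$ lies in a cell of $Y$, then $p'\in Q+(2\sqrt d+2+2d)T\subseteq Q^+$. Hence every nonnegative histogram $h'$ on $X$, with cell counts $c$, satisfies
$$h'(X^-)\le c(Z)\le c(Y)\le h'(X^+).\tag{2}$$

**Steep clusters.** If $Y\setminus Z$ holds a constant fraction of $c(Y)$, a small relative error is harmless in (2). Otherwise the counts drop sharply in the direction $e_d$. We detect such drops with the $d$-th difference
$$\Delta c(z)=\sum_{j=0}^d(-1)^j\binom dj\,c(z+je_d).$$
The set $\{z,z+e_d,\dots,z+de_d\}$ is the *window* at $z$. The key estimate does not depend on how thin the box is.

**Lemma 3.1.** *Let $h'$ be finitely supported on $s\mathbb Z^d$, where $s\ge r_d$. Tile space with boxes of sides $r_1\ge\dots\ge r_d$, using a uniformly random shift and an independent uniformly random rotation. The cell counts $c$ of $h'$ satisfy*
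$$\mathbb E\sum_z(\Delta c(z))^2=O\Big(\sum_y h'(y)^2\Big).$$

A *cluster* is a set of cells of one tiling with $\ell_\infty$-diameter at most $b$. Set
$$G=(2b+1)^d,\qquad C_0=G\,2^{db},\qquad \theta=\frac1{4C_0},\qquad \eta=\frac{\theta}{G\sqrt D}.$$
Given estimates $\hat c$ and a threshold $W$ specified below, a cluster $Y$ is *steep* if it contains the window at some $z$ with
$$|\Delta\hat c(z)|>\theta\,(\hat c(Y)+W).$$

The construction removes a constant fraction of the remaining data in each round, as the algorithm of [8] does. Here the geometry determines which points are removed.

**Algorithm 1 (Construction for one type).**

1. For each $y\in X$, add Laplace noise to $h(y)$ to get $\tilde h(y)$, and release $g(y)=\max\{0,\lfloor\tilde h(y)\rfloor-\ell\}$. Put $h_1(y)=\min\{2\ell,\max\{0,h(y)-g(y)\}\}$.
2. For $t=1,\dots,t_0$:
   - (a) Apply one fresh uniformly random rotation to the $N$ representatives. Release a randomly shifted tiling for each.
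   - (b) Use Theorem 2.2 with parameter $\eta$ to release estimates $\hat c$ of the counts $c$ of $h_t$ in all cells that contain a site. Other cells have $\hat c=c=0$.
   - (c) *Mark* each cell that belongs to a steep cluster. A site is *light* if it lies in at most $C_1D$ marked cells over all $N$ tilings.
   - (d) For each marked cell that contains a site, release the $h_t$-count of its light sites with Gaussian noise.
   - (e) Let $h_{t+1}$ be the restriction of $h_t$ to the sites that are not light.

Step 1 receives half of the type's privacy budget, and the other $2t_0$ data-dependent releases share the rest. Let $\beta'$ be a quarter of the type's share of $\beta$. Choose the integer $\ell=\tilde O(1/\varepsilon)$ so that, with probability at least $1-\beta'$, all noises in step 1 have magnitude at most $\ell$. Let $t_0=\lceil\log_2(2\ell|X|/\beta')\rceil$.

Step (b) uses $n=2\ell|X|$ and failure probability $\beta'/t_0$. With the resulting $\sigma$, put
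$$W=\sigma/\eta^2+\ell D=\tilde O(D/\varepsilon).$$
The constant $C_1$ is chosen in Lemma 3.2.

**Algorithm 2 (Query).**

1. Set $a\leftarrow g(X^-)$.
2. For $t=1,\dots,t_0$, take a matching tiling of round $t$ and form $Z$ and $Y$.
   - If $Y$ is not steep, return $a+\frac12(\hat c(Z)+\hat c(Y))$.
   - Otherwise all cells of $Z$ are marked. Add their counts from step (d) to $a$.
3. Return $a$.

*Proof of Theorem 3.2.* Given the earlier outputs, adding a point to $P$ changes $h_t$ by at most one point. In step (d), a site contributes to at most $C_1D$ counts. Privacy follows from Theorems 2.1 and 2.2.

Call a round *accurate* if step (b) succeeds. Consider a cluster $Y$ in an accurate round, and put $\mu=c(Y)+W$. Each cell of $Y$ is estimated within $\eta\mu$. So $\hat c(Y)$ is within $G\eta\mu\le\mu/2$ of $c(Y)$. On each window in $Y$, $\Delta\hat c$ is within $2^d\eta\mu\le\theta\mu/4$ of $\Delta c$. Therefore
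$$\begin{aligned}
Y\text{ is steep}&\implies|\Delta c(z)|\ge\theta\mu/4\ \text{ for some window in }Y,\\
Y\text{ is not steep}&\implies|\Delta c(z)|\le2\theta\mu\ \text{ for every window in }Y.
\end{aligned}\tag{3}$$

**Lemma 3.2.** *For a large enough constant $C_1$, the probability that all rounds are accurate and $h_{t_0+1}\ne0$ is at most $\beta'$.*

*Proof.* In an accurate round, (3) gives for each marked cell $z'$ a cell $z$ within distance $b$ such that
$$c(z')\le\mu\le\frac{\mu^2}{W}\le\frac{16\,(\Delta c(z))^2}{\theta^2W}.$$
Each $z$ serves at most $G$ cells $z'$. Every point of $h_{t+1}$ lies in more than $C_1D$ marked cells. Summing over all $N$ tilings gives
$$C_1D\,h_{t+1}(X)\le\sum_{z'\text{ marked}}c(z')\le\frac{16G}{\theta^2W}\sum_z(\Delta c(z))^2 .$$

The tilings are independent of $h_t$, and $h_t\le2\ell$ pointwise. By Lemma 3.1, the expectation of the right side given the earlier rounds is $O(N\ell/W)\,h_t(X)=O(D)\,h_t(X)$. For large $C_1$, the expectation of $h_{t+1}(X)$ times the indicator that rounds $1,\dots,t$ are accurate thus shrinks by a factor of at least 2 in each round. It ends at most $2^{-t_0}\cdot2\ell|X|\le\beta'$. Since $h_{t_0+1}(X)$ is an integer, Markov's inequality completes the proof. ∎

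**Lemma 3.3.** *In an accurate round, if the query's cluster $Y$ is not steep, then $\frac12(\hat c(Z)+\hat c(Y))$ is within $2G\eta W$ of the interval $[c(Z),c(Y)]$.*

*Proof.* Split $Y$ into maximal runs of consecutive cells in the direction $e_d$. A run has at most $b+1$ cells, and its last $d$ cells belong to $Y\setminus Z$. By (3), each of its other cells satisfies
$$c(z)\le2\theta\mu+(2^d-1)\max_{1\le j\le d}c(z+je_d).$$
Working backwards along the run, every count is at most $2^{db}\max\{c(Y\setminus Z),2\theta\mu\}$. Hence $c(Y)\le C_0\,c(Y\setminus Z)+\mu/2$, which gives
$$\mu\le2C_0\,c(Y\setminus Z)+2W.$$
The estimate differs from the midpoint of the interval by at most $G\eta\mu\le\frac12c(Y\setminus Z)+2G\eta W$. The first term is half the length of the interval. ∎

With probability at least $1-4\beta'$, the following all hold:

- $h=g+h_1$;
- all rounds are accurate;
- $h_{t_0+1}=0$;
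- all noises in step (d) have magnitude $\tilde O(\sqrt D/\varepsilon)$.

None of these events depends on the query. If Algorithm 2 returns in round $t$, write
$$h=g+\sum_{j<t}(h_j-h_{j+1})+h_t.$$
If it reaches step 3, use the same identity with $t=t_0+1$. By (2) and Lemma 3.3, for each summand $h'$ the algorithm adds a number within $\tilde O(\sqrt D/\varepsilon)$ of $[h'(X^-),h'(X^+)]$. There are $\tilde O(1)$ summands, and $\sqrt D=O(\nu^{(d-1)/4})$. ∎

### 3.3 All norms

Beyond thinness $\nu_0=u^{2d/(d+1)}$, the grid stops the error from growing. We separate ranges with few grid points from ranges with few possible shapes, as Li and Nikolov [14] do for arithmetic progressions.

**Theorem 3.3.** *For $\delta>0$ and $1\le\nu\le\infty$, we have $\mathrm{err}(\mathcal N_\nu)=\tilde O(\min\{\nu,\nu_0\}^{(d-1)/4}/\varepsilon)$.*

*Proof.* For $\nu\le\nu_0$, apply (1) and Theorem 3.2. Otherwise put
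$$D=\nu_0^{(d-1)/2}=u^d/\nu_0,\qquad H=u^{d-1}/D=D^{1/d}.$$
We release one structure for each of three cases. The cases cover all queries, because a subspace of dimension at most $d-2$ contains $O(u^{d-2})=O(D)$ integer points of $L$.

*Case 1: $|L\cap\mathbb Z^d|=O(D)$.* Release the count of every grid point with Gaussian noise. At query time, tile space with a matching box and sum the noisy counts in the cells meeting $Q\cap\mathcal U$. Each cell has $O(D)$ grid points, since their differences lie in $L$. Intersections of $2d$ halfspaces cut out only $u^{O(1)}$ subsets of $\mathcal U$. By a union bound, all such cells have total noise $\tilde O(\sqrt D/\varepsilon)$.

*Case 2: $L\cap\mathbb Z^d$ has more than $D$ points and spans $\mathbb R^d$.* By (F2), $\mathrm{vol}(L)=\Omega(D)$. So $\nu(L)=O(\nu_0)$, and Theorem 3.2 applies.

*Case 3: $L\cap\mathbb Z^d$ has more than $D$ points and spans $v^\perp$, for a primitive $v\in\mathbb Z^d$.* The lattice $\mathbb Z^d\cap v^\perp$ has determinant $|v|$. By (F2), the section $L'=L\cap v^\perp$ has $(d-1)$-volume $\Omega(D|v|)$. This volume is also $O(u^{d-1})$, so $|v|=O(H)$.

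Fix $v$ and one of the $O(\log u)$ dyadic intervals for the volume. After scaling to volume 1, the possible sections lie in a ball of volume $O(H/|v|)$. Lemma 2.1 gives $O((H/|v|)^{d-2})$ representatives. For each, at the original scale, take an equivalent $(d-1)$-dimensional box $T$ with $2T\subseteq\alpha L'$ for all the sections $L'$ that it represents. Tile every hyperplane parallel to $v^\perp$ with translates of $T$.

By (1), $Q\cap\mathcal U$ lies in a translate of $L'$, so one of these partitions fits. The number of partitions is
$$O(\log u)\sum_{0<|v|\le O(H)}(H/|v|)^{d-2}=O(H^d\log u)=O(D\log u).$$
The error is again $\tilde O(\sqrt D/\varepsilon)$. ∎

## 4 Applications

The spread is usually easy to compute. Theorem 3.1 and the lower bounds of Section 5 then show which families admit polylogarithmic error.

### 4.1 Changes of units

Suppose a query may rescale each attribute by a factor between $1$ and $u$, so that $K$ is an axis-parallel ellipsoid. If $K$ has volume 1 and contains $x$, then $|x_1\cdots x_d|\le1$. The spread is therefore $O(\log^{d-1}u)$, and the error remains polylogarithmic.

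### 4.2 Moving neighborhoods

Write points as $(x,t)\in\mathbb R^{d-1}\times\mathbb R$. An observer moving with velocity $a$, where $|a|\le1$, uses
$$K_a=\{(x,t):|x-ta|\le1,\ |t|\le\kappa\}$$
for a given $\kappa\ge2$. Each $K_a$ has volume $\Theta(\kappa)$ and their union has volume $\Theta(\kappa^d)$. So the spread and the thinness are both $\Theta(\kappa^{d-1})$. For $u\ge C\kappa^{d-1}$, Theorem 5.1 forces error $\Omega(\varepsilon^{-1}(\kappa^{d-1}/\log\kappa)^{1/(2d)})$. For motion on a line and $\delta>0$, Theorem 3.3 shows that the optimal error is $\tilde\Theta(\kappa^{1/4}/\varepsilon)$.

## 5 Lower bounds

Call a query *sharp* on $S\subseteq\mathcal U$ if $Q^-\cap S=Q^+\cap S$. For data supported on $S$, approximation gives no help with such a query. Both lower bounds use the following form of the reconstruction argument of [5, 15]. We write $\|F\|$ for the operator norm and $\|F\|_{\mathrm F}$ for the Frobenius norm.

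**Lemma 5.1.** *Let $A$ be the incidence matrix of $O(n)$ sharp queries on a set of $n$ grid points, where $n$ exceeds a suitable constant. Suppose a matrix $F$ satisfies*
$$|Fz|\le|Az|\ \text{ for all }z\in\mathbb R^n,\qquad \|F\|^2=O(\lambda),\qquad \|F\|_{\mathrm F}^2=\Omega(\lambda n).$$
*Then any $(\varepsilon,\delta)$-DP mechanism that answers all these queries within error $\tau$ with probability at least $2/3$ has $\tau=\Omega(\sqrt\lambda/\varepsilon)$. This holds even on datasets of at most $n/\varepsilon$ points.*

Appendix C also proves the trivial bound $\mathrm{err}(\mathcal N)=\Omega(1/\varepsilon)$ for nonempty $\mathcal N$. We may therefore assume that the parameters $D$ and $m$ below exceed any fixed constant.

### 5.1 Arbitrary families

**Theorem 5.1.** *There is a constant $C$ such that, if $\mathcal N$ has spread $M$ and thinness at most $\nu\le u/C$, then*
$$\mathrm{err}(\mathcal N)=\Omega\!\left(\varepsilon^{-1}(M/\log2\nu)^{1/(2d)}\right).$$
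*This holds even if every range is a ball of the query norm.*

The family need not have any arithmetic structure. We supply it by choosing a random lattice, on which a few of the norms see only lines.

*Proof.* Scale the unit balls to volume 1, let $E$ be the union of their interiors, and take $R,r_0$ from (F3). Remove from $E$ the centered ball of volume $1/2$, and split the rest into $O(\log2\nu)$ dyadic annuli. For some $\rho\le R$, the set
$$E'=\{x\in E:\rho\le|x|<2\rho\}$$
has volume $M'=\Omega(M/\log2\nu)$. Countably many of the interiors cover $E$, so we can choose $K_x\in\mathcal N$ containing $x$, measurably in $x\in E'$. Put
$$\gamma=1+\frac4{1-2\alpha},\qquad D=\left\lfloor\frac{(M'/24)^{1/d}}{\gamma+1}\right\rfloor,\qquad V=\frac{4(\gamma+1)^d}{D}.$$

*Step 1: the lattice.* Let $\Lambda$ be a random lattice of determinant $V$, drawn from the $SL_d(\mathbb R)$-invariant probability measure. For nonnegative measurable $f$, the mean value formulas of Siegel [18] and Rogers [16] state that
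$$\mathbb E\sum_{v\in\Lambda\text{ primitive}}f(v)=\frac1{\zeta(d)V}\int f,\qquad \mathbb E\sum_{v,v'\in\Lambda\text{ independent}}f(v,v')=\frac1{V^2}\iint f.$$
Here $\zeta$ is the Riemann zeta function, and the second formula requires $d\ge3$.

A primitive $v\in\Lambda$ is a *candidate* if $Dv\in E'$. It is *good* if in addition $\Lambda\cap\gamma K_{Dv}\subseteq\mathbb Rv$. Put $\mu=M'/(D^dV)$. The expected number of candidates is $\mu/\zeta(d)>0.6\mu$.

Suppose a candidate $v$ is not good, and let $v'\in\Lambda\cap\gamma K_{Dv}$ be independent of $v$. For $d=2$ this cannot happen: the convex hull of $\pm Dv,\pm v'$ would have area at least $2DV>\gamma^2$.

For $d\ge3$, the $D$ vectors $v'+v,\dots,v'+Dv$ lie in $(\gamma+1)K_{Dv}$, and each is independent of $v$. By the second formula, the expected number of candidates that are not good is at most
$$\frac1D\cdot\frac{M'D^{-d}(\gamma+1)^d}{V^2}=\frac\mu4 .$$

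In either case, some lattice has at least $\mu/3\ge2D$ good vectors. Fix this lattice and $D$ pairwise nonparallel good vectors.

*Step 2: the matrix.* Let $S=\Lambda\cap B(\rho/2)$ and $n=|S|$. Each chosen $v$ has $\rho/D\le|v|<2\rho/D$, so $n\ge D/4$. Let $A$ be the incidence matrix, on $S$, of all lines in the chosen directions that meet $S$.

Each such line contains at least $D$ points of $\Lambda\cap B(3\rho)$. That set has $O(n)$ points, because it is covered by $O(1)$ balls of radius $\rho/4$, each holding at most $n$ lattice points. So there are $O(n/D)$ lines per direction, and $A$ has $O(n)$ rows.

Each line contains at most $D+1$ points of $S$. The matrix $A^\top A$ thus has diagonal entries $D$, and its other entries are 0 or 1 with at most $D^2$ ones per row. Hence
$$\mathrm{tr}(A^\top A)=nD,\qquad \mathrm{tr}\big((A^\top A)^2\big)\le2nD^2.$$
The eigenvalues above $4D$ therefore sum to at most $nD/2$. Let $\Pi$ be the projection onto the remaining eigenspaces, and put $F=A\Pi$. Then $|Fz|\le|Az|$, $\|F\|^2\le4D$ and $\|F\|_{\mathrm F}^2\ge nD/2$.

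*Step 3: the queries.* Fix a chosen $v$ and let $K=K_{Dv}$. Two points of $S$ on the same line in direction $v$ differ by $jv$ with $|j|\le D$, which lies in $K$. Two points on different lines differ by a vector outside $\gamma K$, because $v$ is good.

Round $S$ to the grid $(r_0/\sqrt d)\mathbb Z^d$. Each point moves by a vector in $B(r_0/2)\subseteq K/2$. Differences along a line now lie in $2K$, and differences between lines lie outside $(\gamma-1)K$. The rounding is injective, since any two points lie on different lines for some chosen direction.

Consider the $K$-ball of radius $2/(1-2\alpha)$ about a rounded point. Its inner range has radius 2, and its outer range has radius at most $\gamma-1$. It is therefore sharp and selects exactly the points of one line. So every row of $A$ is realized by a sharp query.

After scaling and translation, the rounded points lie in an integer grid of side $O(R/r_0)=O(\nu)$, which fits in $\mathcal U$. Lemma 5.1 with $\lambda=D$ proves the theorem. ∎

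**Corollary 5.1.** *Fix $\varepsilon$, and for each $u$ let $\mathcal N$ be a family of thinness at most $u/C$. The following are equivalent:*

1. *$\mathrm{err}(\mathcal N)\le\mathrm{polylog}(u)$;*
2. *$M(\mathcal N)\le\mathrm{polylog}(u)$;*
3. *after scaling to volume 1, every member of $\mathcal N$ is equivalent to one of $\mathrm{polylog}(u)$ fixed members.*

*Proof.* Theorem 5.1 shows that (1) implies (2), and Theorem 3.1 gives the converse. Lemma 2.1 shows that (2) implies (3). Finally, the bodies equivalent to one body of volume 1 have a union of volume $O(1)$, so (3) implies (2). ∎

### 5.2 The optimal exponent

**Theorem 5.2.** *For $1\le\nu\le\infty$, we have $\mathrm{err}(\mathcal N_\nu)=\Omega(\min\{\nu,\nu_0\}^{(d-1)/4}/\varepsilon)$, where $\nu_0=u^{2d/(d+1)}$. This holds even if every $K$ is an ellipsoid and every range is a translate of $K$.*

We use the hyperplanes with short integer normals in a cubical grid. The counts on the hyperplanes with normal $v$ determine the Fourier transform of the data along the closed curve $\{tv:t\in\mathbb R\}$ in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The next lemma shows that these curves reach enough frequencies.

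**Lemma 5.2.** *Let $m$ be large and $H=m^{(d-1)/(d+1)}$. Let $\Gamma\subseteq\mathbb T^d$ be the union of the curves $\{tv\}$ over all primitive $v\in\mathbb Z^d$ with $\|v\|_\infty\le2H$. Then $\Gamma$ contains a set $\Xi$ of $\Omega(m^d)$ points with pairwise $\ell_\infty$-distances at least $1/m$.*

We also use the large sieve inequality [13]. Write $\hat z(\xi)=\sum_xz_xe^{-2\pi i\,x\cdot\xi}$. If $z$ is supported on a cube of side $O(J)$ in $\mathbb Z^k$, and $\Xi\subseteq\mathbb T^k$ is $1/J$-separated with $J\geq 1$, then
$$\sum_{\xi\in\Xi}|\hat z(\xi)|^2=O(J^k)\,|z|^2.\tag{4}$$

*Proof of Theorem 5.2.* Let $m$ be the integer part of a small constant times $\min\{\nu,\nu_0\}^{(d+1)/(2d)}$, so that $m\le u$. Take $H$ and $\Xi$ from Lemma 5.2, and let $S=[m]^d$. Let $A$ be the incidence matrix of the hyperplanes $v\cdot x=j$ that meet $S$, for the vectors $v$ of the lemma. It has $O(H^d\cdot Hm)=O(m^d)$ rows.

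For each row, let $K$ be the ellipsoid with semi-axis $1/(2|v|)$ along $v$ and all other semi-axes $\sqrt d\,m/(1-2\alpha)$. Its thinness is $O(mH)=O(m^{2d/(d+1)})$, which is at most $\nu$ by the choice of $m$. Let $Q=q+K$, where $q\in S$ lies on the hyperplane. Then $Q^-$ contains all points of $S$ on the hyperplane. All points of $Q^+$ are at distance less than $1/|v|$ from the hyperplane, so $Q^+$ contains no integer point off it. The query is sharp.

Fix $v$. The values $t\in\mathbb T$ with $tv\in\Xi$ are $1/(2Hm)$-separated. Also,
$$\hat z(tv)=\sum_j(Az)_{v,j}\,e^{-2\pi ijt},$$
where $j$ ranges over an interval of length $O(Hm)$. Apply (4) in dimension 1 and sum over $v$. For a constant $C$, this gives
$$\sum_{\xi\in\Xi}|\hat z(\xi)|^2\le CHm\,|Az|^2.$$

Define $Fz=(CHm)^{-1/2}(\hat z(\xi))_{\xi\in\Xi}$, listing real and imaginary parts separately, and put $\lambda=m^{d-1}/H$. Then $|Fz|\le|Az|$. Inequality (4) in dimension $d$ gives $\|F\|^2=O(\lambda)$. Moreover,
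$$\|F\|_{\mathrm F}^2=\frac{m^d|\Xi|}{CHm}=\Omega(\lambda m^d).$$
Lemma 5.1 now applies with $\lambda=m^{d(d-1)/(d+1)}=\Theta(\min\{\nu,\nu_0\}^{(d-1)/2})$. ∎

For $d=2$ and $\delta>0$, we can now see that the exponents of Theorems 5.1 and 3.1 are both attained. The family $\mathcal N_\nu$ with $\nu\le u/C$ has spread $M=\nu$ and error $\tilde\Theta(M^{1/4}/\varepsilon)$. The proof above uses only $O(H^2)$ norms and has $\lambda=H^2$. Those norms form a family with $M=O(H^2)$ and error $\Omega(M^{1/2}/\varepsilon)$, on every grid of side at least $m$.

## A Proof of Lemma 2.1

We use Gressman's determinant inequality [9]. If $E\subseteq\mathbb R^k$ has volume $M$, then the set of $k\times k$ matrices with all columns in $E$ and $|\det|\le t$ has Lebesgue measure $O(tM^{k-1})$.

For a member $K$, let $\Omega_K$ be the set of matrices with all columns in the interior of $K$ and $|\det|\ge c_1$, for a small constant $c_1>0$. By John's theorem, some linear map $\Psi$ of determinant 1 satisfies $B(1/C)\subseteq\Psi K\subseteq B(C)$. Left multiplication by $\Psi$ preserves the measure on matrices, so $\Omega_K$ has measure $\Omega(1)$.

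For $A\in\Omega_K$, the matrix $\Psi A$ has bounded entries and determinant at least $c_1$ in absolute value. Its inverse therefore has bounded entries too. Hence $|\det A|=O(1)$, and the ellipsoid $A\,B(1)$ is equivalent to $K$.

By the determinant inequality, any subfamily with pairwise disjoint sets $\Omega_K$ has $O(M^{k-1})$ members. Take a maximal one. Every member $K$ of the family then shares a matrix with some $K'$ in the subfamily, so $K$ and $K'$ are equivalent. ∎

## B Proof of Lemma 3.1

Let $T=\prod_i[-r_i/2,r_i/2)$ have volume $V$, and put
$$\phi=\sum_{j=0}^d(-1)^j\binom dj\mathbf 1_{T+jr_de_d}.$$
Write $\hat h'(\xi)=\sum_yh'(y)e^{-2\pi i\,y\cdot\xi}$. For a fixed rotation $R$, averaging over the shift and applying Plancherel's theorem gives
$$\mathbb E_{\text{shift}}\sum_z(\Delta c(z))^2=\frac1V\int\Big|\sum_yh'(y)\,\phi(R^{-1}y-x)\Big|^2dx=\frac1V\int|\hat h'(\xi)|^2\,|\hat\phi(R^{-1}\xi)|^2\,d\xi.$$
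The full expectation is therefore $\int|\hat h'|^2\Phi$, where $\Phi(\xi)$ is the average of $|\hat\phi|^2/V$ over the sphere of radius $\rho=|\xi|$.

The $d$-th difference multiplies the Fourier transform of $\mathbf 1_T$ by a factor of modulus $|2\sin\pi r_d\omega_d|^d$. So for $|\omega|=\rho$,
$$|\hat\phi(\omega)|^2=O\Big(V^2\min\{1,r_d\rho\}^{2d}\prod_i(1+r_i|\omega_i|)^{-2}\Big).$$

Cover the sphere by the $d$ regions $|\omega_k|\ge\rho/\sqrt d$. On the $k$-th region, normalized surface measure is $O(\rho^{1-d})\prod_{i\ne k}d\omega_i$. Integrating the factors with $i\ne k$ gives $O(r_k/V)$. This region thus contributes
$$O\Big(\frac{\rho^{1-d}\,r_k}{V(1+r_k\rho)^2}\Big)=O\Big(\frac{\rho^{-d}}{V(1+r_d\rho)}\Big)$$
to the average of the product. Considering $r_d\rho\le1$ and $r_d\rho>1$ separately, we obtain
$$\Phi(\xi)=O\big(r_d^{\,d}\,(1+r_d|\xi|)^{-d-1}\big).$$

Since $r_d\le s$, it follows that $\sum_{k\in\mathbb Z^d}\Phi(\xi+k/s)=O(s^d)$ for every $\xi$. The function $\hat h'$ has period $1/s$ in each coordinate. Therefore
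$$\int|\hat h'|^2\Phi=O(s^d)\int_{[0,1/s]^d}|\hat h'|^2=O\Big(\sum_yh'(y)^2\Big).\qquad∎$$

## C Proof of Lemma 5.1

The restricted invertibility theorem [19, Theorem 2], applied to $(F^\top F)^{1/2}$, gives a set $S'$ of $n'\ge\lfloor\|F\|_{\mathrm F}^2/(4\|F\|^2)\rfloor$ columns such that
$$|Fz|^2\ge\frac{\|F\|_{\mathrm F}^2}{4n}\,|z|^2\qquad\text{for all }z\text{ supported on }S'.$$
Thus $n'=\Omega(n)$, and $|Az|^2=\Omega(\lambda)|z|^2$ for such $z$. We may assume $n'\ge100$.

Let $k=\lfloor1/\varepsilon\rfloor$. Encode $x\in\{0,1\}^{S'}$ as the dataset $kx$. Decode the answers to any $x'\in\{0,1\}^{S'}$ for which $kAx'$ agrees with them within $\tau$, and decode arbitrarily if there is none. When the answers are accurate, $\|A(x-x')\|_\infty\le2\tau/k$, so
$$|x-x'|^2=O\big(n\tau^2/(k^2\lambda)\big).$$
Suppose $\tau$ is at most a sufficiently small constant times $k\sqrt\lambda$. Then, with probability at least $2/3$, $x'$ differs from $x$ in at most $n'/100$ positions.

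Let $E_{x,i}$ be the event that the decoded vector is within Hamming distance $n'/100$ of $x$ and agrees with $x$ at position $i$. For uniformly random $x$ and $i$, it has probability at least $\frac23\cdot0.99=0.66$ on input $x$.

Let $y$ be $x$ with bit $i$ flipped. By Theorem 2.1, the two inputs satisfy the DP inequality with parameters $(1,0.03)$. So $E_{x,i}$ has probability at least $0.63/e>0.2$ on input $y$.

On input $y$, however, this event requires the output to differ from $y$ at $i$, and in at most $n'/100+1$ positions altogether. The index $i$ is independent of $y$ and of the output. The probability is therefore at most $0.01+1/n'\le0.02$, a contradiction. ∎

For the trivial bound, take the datasets with $0$, $k$ and $2k$ copies of one point, and a ball centered at that point. If $\tau<k/2$, the three sets of acceptable answers are disjoint. On the middle dataset, their probabilities sum to at least $\frac23+\frac2e\left(\frac23-0.03\right)>1$. Hence $\tau\ge k/2$.

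## D Proof of Lemma 5.2

We approximate a point by the line through two rational approximations, as in Schmidt's going-up argument [17]. We then discard the lines whose direction vector is too short.

Fix $\xi\in[0,1)^d$ and put $J=H^{d/(d-1)}$. The body
$$\{(q,p)\in\mathbb R\times\mathbb R^d:\ |q|\le J,\ \|q\xi-p\|_\infty\le J^{-1/d}\}$$
has volume $2^{d+1}$. By Minkowski's second theorem [10], the product of its successive minima with respect to $\mathbb Z^{d+1}$ is at most 1. So the first two satisfy $\lambda_1\lambda_2\le1$. Take independent integer vectors $(q_1,p_1),(q_2,p_2)$ that attain them, and put $f_i=q_i\xi-p_i$.

We have $q_1\ne0$, since otherwise $\lambda_1\ge J^{1/d}>1$. Hence the integer vector
$$q_1p_2-q_2p_1=q_2f_1-q_1f_2$$
is nonzero. Its $\ell_\infty$-norm is at most $2J^{1-1/d}=2H$. Write it as $gv$, with $v$ primitive and $g$ a positive integer.

Since $\gcd(q_1,q_2)$ divides $g$, there are integers $a_1,a_2$ with $g=a_1q_1+a_2q_2$. The vector $f=a_1f_1+a_2f_2$ is congruent to $g\xi$ modulo $\mathbb Z^d$. Expanding the exterior product gives $gv\wedge f=g\,f_1\wedge f_2$, so
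$$|v\wedge f|\le|f_1||f_2|\le dJ^{-2/d}=dH/m.$$
Thus $g\xi$ lies in the tube $N_v\subseteq\mathbb T^d$ of radius $dH/(m|v|)$ about the curve $\{tv\}$. This curve has length $|v|$, so $N_v$ has measure
$$O\big(|v|\,(H/(m|v|))^{d-1}\big)=O\big(|v|^{2-d}H^{-2}\big).$$

Multiplication by $g$ preserves the measure on $\mathbb T^d$, and $g\le2\sqrt d\,H/|v|$. For a constant $\kappa>0$, consider the points $\xi$ such that $g\xi\in N_v$ for some such pair $(g,v)$ with $|v|\le\kappa H$. They have measure at most
$$\sum_{0<|v|\le\kappa H}O\Big(\frac H{|v|}\cdot|v|^{2-d}H^{-2}\Big)=O(\kappa).$$
Fix $\kappa$ so that this is at most $1/2$.

For every other $\xi$, we have $g\le2\sqrt d/\kappa$, and $g\xi$ lies within distance $d/(\kappa m)$ of $\Gamma$. So $O(1)$ preimages of this neighborhood of $\Gamma$, each with the same measure as the neighborhood, cover at least half of the torus. The neighborhood therefore has measure $\Omega(1)$.

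Let $\Xi$ be a maximal $1/m$-separated subset of $\Gamma$. Balls of radius $O(1/m)$ about its points cover the neighborhood, so $|\Xi|=\Omega(m^d)$. ∎
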